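# L-Extendability on the Integer Lattice Is Universal and Undecidable in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $\mathbb Z^n$ is L-extendable if it is the restriction of a $\frac12$UJ-convex function on the half-integral lattice. These functions have simple descriptions on the unit hypercube and in dimension two. Yokoyama, Iwamasa, and Kimura posed the problem of characterizing them in general.

We show that no comparable description exists in any dimension $n\ge3$. Every rational polytope is an affine section of the cone of L-extendable functions on $\mathbb Z^3$, with each coordinate acting on only two function values. Hence no family of conditions on boundedly many values characterizes L-extendability. The property is P-complete on three-dimensional boxes. It is undecidable on $\mathbb Z^3$, even for functions obtained from $\|x\|^2$ by adding a periodic function and changing one value. We also identify what L-extendability can express. In dimension three it amounts to the solvability of a system of Horn inequalities, and every finite such system occurs. In dimension four, the relaxations of a single function can project onto any rational polytope.

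**Keywords:** Discrete convex analysis · L-extendability · UJ-convexity · Bisubmodular functions · Universality · Undecidability

## 1. Introduction

Most function classes in discrete convex analysis are defined by inequalities among a few function values. Examples are $\mathrm L^\natural$-convex and integrally convex functions [11], discrete midpoint convex functions [10], and directed discrete midpoint convex functions [13].

The L-extendable functions of Hirai [5, 6] are instead defined by an existence statement. On the integer lattice, a function is L-extendable if it extends to the half-integral lattice as a rescaled UJ-convex function in the sense of Fujishige [4]. The extension is called an L-convex relaxation. Its minimizers locate minimizers of the original function, which makes such relaxations useful for multiflow problems [5] and parameterized algorithms [8].

In several cases the existence statement can be replaced by a direct test. Hirai and Iwamasa [7] proved that a function on $\{0,1\}^n$ is L-extendable exactly when its effective domain is majority-closed. They also showed that an integer-valued L-extendable function on $\{0,1\}^n$ has a half-integer-valued relaxation. For real-valued functions on $\mathbb Z^2$, L-extendability coincides with local discrete midpoint convexity, a condition on four values at a time [10, Remark 5]. Yokoyama, Iwamasa, and Kimura [15] proved that L-extendable functions are integrally convex, and gave a local characterization of the functions whose local convex extension is a relaxation. Their main open problem is to characterize L-extendability itself.

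Our aim is to show that these results have no counterpart for general L-extendable functions in dimension three or more. The main tool, Theorem 1, builds a function whose relaxations transmit real numbers along prescribed paths and combine them at prescribed points.

We first deduce that every rational polytope is a section of the cone of L-extendable functions on $\mathbb Z^3$ (Theorem 2). In particular, for every $r$ there is a function that is not L-extendable but agrees with an L-extendable function on any $r$ points. This excludes every local condition, and every midpoint or exchange axiom with boundedly many terms. We then show that L-extendability on $\mathbb Z^3$ is undecidable, which excludes every algorithmic criterion, and that it is P-complete on finite boxes (Theorem 3). By [10], dimension three is the smallest in which these phenomena occur.

Finally, we separate dimension three from dimension four. In dimension three, L-extendability reduces to a Horn system (Theorem 4), so the construction of Theorem 1 captures its full expressive power. In dimension four, arbitrary systems of rational linear inequalities appear, and relaxations may need arbitrarily large denominators (Theorem 5).

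Our universality statements are modeled on those of De Loera and Onn [3] for transportation polytopes and of Průša and Werner [12] for the local marginal polytope. Like them, we split linear constraints into constraints with few terms. The idea of filling unconstrained points with rapidly decreasing values comes from the elimination argument in [7]. The use of a single seed in a periodic structure goes back to Wang [14].

## 2. Preliminaries

### 2.1. Notation

Put $\mathbb H:=\frac12\mathbb Z$ and $t^+:=\max\{t,0\}$. We write $e_i$ for the $i$th unit vector, $\mathbf 1$ for the all-one vector, and $\|\cdot\|$ for the Euclidean norm. The function $\chi_u$ equals $1$ at $u$ and $0$ elsewhere.

*Distance* means $\ell_\infty$-distance. Two integer points are *neighbors* if they differ by some $\pm e_i$. A *half-step* is a vector $\pm\frac12e_i$. The *cell* of an integer point $v$ is
$$Q(v):=v+\{0,\pm\tfrac12\}^n .$$
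Two cells $Q(v)$ and $Q(w)$ meet exactly when $v$ and $w$ have distance at most $1$.

### 2.2. L-extendability and $\frac12$UJ-convexity

Let $u\in(\frac14\mathbb Z)^n$. Rounding each coordinate outside $\mathbb H$ to the nearest integer gives $[u]_1$. Rounding it to the nearest point of $\mathbb Z+\frac12$ gives $[u]_{1/2}$. A function $g$ on $\mathbb H^n$ is *$\frac12$UJ-convex* if
$$g(x)+g(x')\ge g\Big(\Big[\frac{x+x'}2\Big]_{1/2}\Big)+g\Big(\Big[\frac{x+x'}2\Big]_1\Big)\qquad(x,x'\in\mathbb H^n).\tag{1}$$

A *relaxation* of $f:\mathbb Z^n\to\mathbb R$ is a $\frac12$UJ-convex function that agrees with $f$ on $\mathbb Z^n$. The function $f$ is *L-extendable* if it has a relaxation. Relaxations are finite, by (1) applied to $\lfloor x\rfloor$ and $\lceil x\rceil$. We use the same terms on an integer box, which amounts to setting the functions to $+\infty$ outside it. A relaxation restricts to a relaxation on every box.

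The maximal simplices of the $\frac12$UJ simplicial division have vertices $x^0,\dots,x^n$, where $x^0\in\mathbb Z^n$ and the differences $x^k-x^{k-1}$ are half-steps in distinct coordinates.

**Proposition 1** ([6, Theorem 4.5 and Example 12]; see also [15, Proposition 1]). *A function on $\mathbb H^n$ is $\frac12$UJ-convex if and only if its affine interpolation over this division is convex.*

For $y,y'\in\{0,\pm1\}^n$, let $y\sqcup y'$ be the sign vector of $y+y'$, and put $y\sqcap y':=y+y'-(y\sqcup y')$. A function $B$ on $\{0,\pm1\}^n$ is *bisubmodular* if
$$B(y)+B(y')\ge B(y\sqcup y')+B(y\sqcap y').$$
Suppose that $B$ is the restriction of a convex function that is linear on each cone cut out by the hyperplanes $y_i=0$ and $y_i=\pm y_j$. Then $B$ is bisubmodular, because $y\sqcup y'$ and $y\sqcap y'$ lie in a common cone and sum to $y+y'$. Examples are $(-y_1)^+$, $(y_1+y_2)^+$, and $|y_1-y_2|$.

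### 2.3. Local conditions

Define
$$\Psi(x):=\sum_{i=1}^n\lfloor x_i\rfloor\lceil x_i\rceil\qquad(x\in\mathbb H^n).$$
For $v\in\mathbb Z^n$ and $y\in\{0,\pm1\}^n$ we have $\Psi(v+y/2)=\|v\|^2+\langle v,y\rangle$. Thus $\Psi$ is affine on every cell. Consider the following conditions on $h:\mathbb H^n\to\mathbb R$.

- **(S)** $h(x+a+b)-h(x+b)\le h(x+a)-h(x)$ whenever $a$ and $b$ are half-steps in two different coordinates in which $x$ is integral.
- **(T)** $2h(x)\le h(x+a)+h(x-a)$ whenever $x$ has exactly one integral coordinate and $a$ is a half-step in it.
- **(E)** $2h(\frac{u+v}2)\le h(u)+h(v)+1$ whenever $u,v\in\mathbb Z^n$ are neighbors.

The next lemma is a lattice version of the local criterion for bisubmodularity [1].

**Lemma 1.** *For $h:\mathbb H^n\to\mathbb R$, the following are equivalent.*

1. *$g:=\Psi+h$ is $\frac12$UJ-convex.*
2. *$h$ satisfies (E), and $y\mapsto h(v+y/2)$ is bisubmodular for every $v\in\mathbb Z^n$.*
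3. *$h$ satisfies (S), (T), and (E).*

*The same holds on a full-dimensional box, with the conditions imposed only inside the box.*

*Proof.* Conditions (S) and (T) each involve a single cell, so they hold for $h$ exactly when they hold for $g$. For neighbors $u,v$ we have $\Psi(u)+\Psi(v)-2\Psi(\frac{u+v}2)=1$. Hence (E) says that $2g(\frac{u+v}2)\le g(u)+g(v)$.

For two points $v+y/2$ and $v+y'/2$ of a cell, (1) is the bisubmodular inequality. This gives $1\Rightarrow2$. Conditions (S) and (T) are special bisubmodular inequalities, which gives $2\Rightarrow3$.

For $3\Rightarrow1$, it suffices by Proposition 1 to check convexity across each interior facet of the division. Take a simplex with vertices $x^0,\dots,x^n$, and put $x^{-1}:=x^1$ and $x^{n+1}:=x^{n-1}$. The adjacent simplex across the facet opposite $x^k$ has the new vertex $\tilde x^k=x^{k-1}+x^{k+1}-x^k$. Convexity across this facet means
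$$g(x^k)+g(\tilde x^k)\ge g(x^{k-1})+g(x^{k+1}).$$
This is (E) for $k=0$, (S) for $0<k<n$, and (T) for $k=n$. ∎

## 3. Realizing Circuits by Relaxations

We construct functions whose relaxations behave like circuits printed on two layers. The mechanism is that a drop of $1$ between neighboring values of $h$ uses up all the slack in (E). Such drops force $h$ to be constant on a face of a cell, and chains of these faces act as wires.

In this section $n=d+1\ge3$. We write points as $(x,z)\in\mathbb H^d\times\mathbb H$, and cells $Q(v)$ with $v\in\mathbb Z^d$ are taken in $\mathbb H^d$. Half-steps in $x$ are *horizontal*, and half-steps in $z$ are *vertical*. A point of $\mathbb Z^d$ is *even* or *odd* according to its coordinate sum. For $S\subseteq\mathbb Z^d$, let $\partial S$ be the set of points with a neighbor in $S$. The symbol $\sigma$ ranges over $\pm1$. Put
$$\mu:=\frac1{8\cdot6^d},\qquad \nu:=2\cdot3^d\mu=2^{-d-2}.$$

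**Definition 1** (Circuits). A *circuit* consists of two sets $W^+,W^-$ of even points, a set $Z\subseteq W^+\cap W^-$ of *grounds*, a set $\Gamma\subseteq\mathbb Z^d$ of *gates*, and a real constant $c_v$ for each gate $v$. These sets may be infinite.

A pair $(w,\sigma)$ with $w\in W^\sigma$ is a *wire* in layer $\sigma$. Join two wires if they lie in the same layer at distance $1$. The connected components are called *nets*. A net is *grounded* if it contains a wire $(w,\sigma)$ with $w\in Z$. We require two spacing conditions.

- **(C1)** Distinct gates have distance at least $2$. If $w\in W^+\cup W^-$ is within distance $1$ of a gate $v$, then $w-v\in\{\pm1\}^d$.
- **(C2)** Within distance $2$ of a ground there is no gate, and every wire belongs to a grounded net.

A *port* of a gate $v$ is a vector $(y,\sigma)\in\{\pm1\}^n$ with $v+y\in W^\sigma$.

A *solution* is a real function $\tau$ on the wires, constant on nets and nonpositive on grounded nets, together with a bisubmodular function $B_v$ for each gate $v$, such that
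$$B_v(0)=c_v,\qquad B_v(y,\sigma)=\tau(v+y,\sigma)\quad\text{for every port }(y,\sigma).$$
The solution is *small* if $\tau$ vanishes on grounded nets, $|\tau|\le\mu$, and $|B_v|\le\mu$ for all $v$.

The *function of the circuit* is $f:=\|\cdot\|^2+p$, where $p:\mathbb Z^n\to\mathbb R$ is given by
$$p(v,0):=\begin{cases}c_v,&v\in\Gamma,\\-1,&v\in Z,\\0,&v\in\partial Z,\\-\nu,&\text{otherwise},\end{cases}\qquad
p(v,\sigma):=\begin{cases}0,&v\in W^\sigma,\\-1,&v\in\partial W^\sigma,\\-\frac14,&\text{otherwise},\end{cases}$$
and by $p(v,\pm2):=2\mu$ and $p(v,z):=3\mu$ for $|z|\ge3$. The cases are disjoint by parity and (C2). Each constant $c_v$ affects exactly one value of $f$.

**Theorem 1** (Realization). *Let $f$ be the function of a circuit.*

*(a) If $\Psi+h$ is a relaxation of $f$, then $h$ takes a constant value $\tau(w,\sigma)$ on $Q(w)\times\{\sigma/2\}$ for each wire $(w,\sigma)$, and these values extend to a solution. This conclusion uses only the points $(x,z)$ with $|z|\le1$ and with $x$ within distance $1$ of a wire or gate.*

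*(b) Every small solution arises in this way from a relaxation with $h(x,z)=3\mu$ for $|z|\ge\frac52$.*

*Proof.* We first prove (a). Let $(w,\sigma)$ be a wire, and let $a$ be a horizontal half-step in coordinate $i$. Since $h(w,\sigma)=0$ and $h(w+2a,\sigma)=-1$, condition (E) gives
$$h(w+a,\sigma)-h(w,\sigma)\le0 .$$
Take $x\in Q(w)$ with $x_i=w_i$. The point $(x,\sigma/2)$ is reached from $(w,\sigma)$ by half-steps in distinct coordinates other than $i$. Applying (S) at each step, we obtain
$$h(x+a,\sigma/2)\le h(x,\sigma/2).$$
The same holds for $-a$. On the other hand, bisubmodularity on the cell of $(w,0)$ gives
$$2h(x,\sigma/2)\le h(x+a,\sigma/2)+h(x-a,\sigma/2).$$
Hence all three values are equal, and $h$ is constant on $Q(w)\times\{\sigma/2\}$.

The sets belonging to two joined wires intersect, so $\tau$ is constant on nets. For a ground $w$, condition (E) applied to $(w,0)$ and $(w,\sigma)$ gives $2\tau(w,\sigma)\le-1+0+1=0$. For a gate $v$, take $B_v(y):=h((v,0)+y/2)$. This function is bisubmodular by Lemma 1 and has the required values.

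We next prove (b). Given a small solution, we first define $h$ on three kinds of *pieces*.

- For a wire $(w,\sigma)$, put $h:=\tau(w,\sigma)$ on $Q(w)\times\{\sigma/2\}$.
- For a gate $v$, put $h((v,0)+y/2):=B_v(y)$ on $Q(v)\times\{0,\pm\frac12\}$.
- For $v\in\partial Z$, put $h:=0$ on $Q(v)\times\{0,\pm\frac12\}$.

These definitions agree on overlaps. Intersecting wire pieces belong to one net. By (C1), gate pieces are pairwise disjoint and meet wire pieces only at ports. By (C2), a piece of the third kind meets no gate piece, and it meets wire pieces only of grounded nets.

Let $U$ be the union of the pieces, and let $r(x)$ be the number of integral coordinates of $x\in\mathbb H^d$. Outside $U$, define
$$\begin{aligned}
h(x,0)&:=\begin{cases}-1,&x\in Z,\\-2\cdot3^{r(x)}\mu,&\text{otherwise},\end{cases}\\
h(x,\pm\tfrac12)&:=-3^{r(x)}\mu,\\
h(x,\sigma)&:=\begin{cases}0,&x\in Q(w)\text{ for some }w\in W^\sigma,\\-1,&x\in\partial W^\sigma,\\-2^{r(x)}\nu,&\text{otherwise},\end{cases}\\
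h(x,z)&:=\mu\min\{2|z|-2,\,3\}\qquad(|z|\ge\tfrac32).
\end{aligned}\tag{2}$$
Then $h=p$ on $\mathbb Z^n$. Lemma A.1 in the appendix verifies (S), (T), and (E). By Lemma 1, $\Psi+h$ is a relaxation of $f$. ∎

## 4. L-Extendability in Dimension Three

### 4.1. Gates and Horn systems

For a vector $y$ with three coordinates, let $y^i$ be obtained by changing the sign of the $i$th coordinate.

**Lemma 2.** *Let $y\in\{\pm1\}^3$. There is a bisubmodular function $B$ with $B(0)=c$, $B(y)=t_0$, and $B(y^i)=t_i$ for $i=1,2,3$ if and only if*
$$t_0+2c\le t_1+t_2+t_3.\tag{3}$$
*If the five numbers have absolute value at most $M$, one can take $|B|\le11M$.*

*Proof.* By symmetry we may assume that $y=\mathbf 1$. Bisubmodularity gives
$$t_0+c\le B(1,1,0)+B(0,0,1),\qquad 2B(1,1,0)\le t_0+t_3,\qquad 2B(0,0,1)\le t_1+t_2,$$
and (3) follows. Conversely, let $s\ge0$ be the slack in (3). Then
$$B(u):=c+\Big(\frac{t_2+t_3}2-c\Big)u_1+\frac{t_0-t_2}2u_2+\frac{t_0-t_3}2u_3+s\,(-u_1)^+$$
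is bisubmodular, takes the required values, and satisfies the bound. ∎

A *Horn system* is a set of inequalities in real variables, each of the form
$$t+\gamma\le\text{a sum of at most three variables},$$
where $t$ is a variable and $\gamma$ is a constant. Variables may be repeated, and an empty sum is $0$. For example, $t\le t+t$ expresses $t\ge0$.

The system is *periodic* if its variables are indexed by a finite set times $\mathbb Z^2$ and, disregarding the constants, its inequalities are all the translates of finitely many.

**Lemma 3.** *For every finite or periodic Horn system there is a circuit in $\mathbb Z^2$ with one gate for each inequality and further gates with constant $0$. For $\varepsilon>0$, give the gate of each inequality the constant $\varepsilon\gamma$. Then:*

*(a) If the circuit has a solution, so does the system.*

*(b) If the system has a solution in which all variables and constants have absolute value at most $\mu/(22\varepsilon)$, then the circuit has a small solution.*

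*The sets $W^\pm,Z,\Gamma$ do not depend on the constants or on $\varepsilon$. For a finite system they are finite and computable in logarithmic space. For a periodic system they are periodic and computable.*

*Proof.* The even points of $\mathbb Z^2$ form a square grid with steps $(\pm1,\pm1)$. Two of them have distance $1$ exactly when they are adjacent in this grid. We place all gates at even points.

A *standard gate* at $v$ points in a grid direction $\delta$ and belongs to a layer $\sigma$. It has exactly four adjacent wires: the *output* $(v+\delta,\sigma)$ and the *inputs* $(v+\delta,-\sigma)$ and $(v\pm\delta^\perp,\sigma)$. Each input port differs from the output port in one sign. By Lemma 2, the gate imposes exactly the condition
$$\text{output}+2c_v\le\text{sum of the three inputs}.$$
An unused input is continued along a short path that ends in a ground. Its value is at most $0$ in every solution and equals $0$ in a small solution.

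We next let a path change layers. Lay a straight grid segment in both layers. At its two ends place standard gates with constant $0$ that point into the segment, one belonging to each layer, and ground their lateral inputs. The values $\tau^+$ and $\tau^-$ of the two copies of the segment then satisfy $\tau^+\le\tau^-\le\tau^+$. Conversely, equal values satisfy both gates when the grounded inputs are $0$. Paths may be attached to the middle of either copy. We call this configuration, which has constant size, a *via*.

Now draw the system in the plane. Place a standard gate for each inequality. For each variable, draw a tree of grid paths connecting the inputs and outputs where it occurs. Away from the gates and the branch points of the trees, let paths meet only in transversal crossings. Run all paths in layer $+$, with two exceptions: use a via to reach an input in layer $-$, and use two vias to pass under another path at a crossing. After magnifying the drawing by a constant factor, all parts are far apart except where they are meant to meet. Then (C1) and (C2) hold.

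For a finite system, put the gates in a row. Give each variable its own horizontal grid line and each occurrence its own vertical grid line. This layout has polynomial size and is computable in logarithmic space. For a periodic system, make a finite drawing on the torus, with each path winding as the indices prescribe, and lift it to the plane.

In a solution of the circuit, all nets of one tree have the same value. Dividing these values by $2\varepsilon$ solves the system, which proves (a). For (b), give the tree of each variable $t$ the value $2\varepsilon t$, give grounded nets the value $0$, and apply the bound in Lemma 2. ∎

### 4.2. Universality

We can now prove the main theorem.

**Theorem 2** (Universality in dimension three). *Let $P\subseteq\mathbb R^k$ be a rational polytope. There are a function $f:\mathbb Z^3\to\mathbb Q$, distinct points $u_1,u_1',\dots,u_k,u_k'$, a rational $\varepsilon>0$, and a finite box $R$ with the following property. For $\lambda\in\mathbb R^k$, put*
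$$f_\lambda:=f+\varepsilon\sum_{j=1}^k\lambda_j\big(\chi_{u_j}-\chi_{u'_j}\big).$$
*Then the following are equivalent.*

1. *$\lambda\in P$.*
2. *$f_\lambda$ is L-extendable.*
3. *The restriction of $f_\lambda$ to $R$ is L-extendable.*

*Proof.* Write $P=\{\lambda\mid A\lambda\le\beta\}$ with $A$ and $\beta$ integral. For each $j$, introduce variables $t_j,t_j'$ with
$$t_j+\lambda_j\le0,\qquad t_j'-\lambda_j\le0.\tag{4}$$
For row $i$ of $A$, form a list $s_1,\dots,s_m$ of variables. It contains $A_{ij}$ copies of $t_j$ when $A_{ij}>0$, and $|A_{ij}|$ copies of $t_j'$ when $A_{ij}<0$. Introduce new variables $q_0,\dots,q_m$ with
$$q_0-\beta_i\le0,\qquad q_l\le q_{l-1}+s_l\quad(1\le l\le m),\qquad q_m\le q_m+q_m.\tag{5}$$

Every solution of this Horn system satisfies $0\le q_m\le\beta_i-\sum_jA_{ij}\lambda_j$ for every row. Thus solvability implies $\lambda\in P$. Conversely, let $\lambda\in P$. Imposing equality everywhere except in the last inequality of (5) gives a solution. Its variables and constants are bounded in absolute value by an integer $M\ge1$ independent of $\lambda\in P$.

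Apply Lemma 3 with $\varepsilon:=\mu/(22M)$. The function of the resulting circuit has the form $f_\lambda$, where $u_j$ and $u_j'$ are the points $(v,0)$ at the two gates of (4). Let $R$ contain all points used in Theorem 1(a).

The implication $1\Rightarrow2$ follows from Lemma 3(b) and Theorem 1(b). The implication $2\Rightarrow3$ follows by restriction. The implication $3\Rightarrow1$ follows from Theorem 1(a) and Lemma 3(a). ∎

**Corollary 1** (No characterization of bounded size). *For all $n\ge3$ and $r\ge1$ there is a function $\mathbb Z^n\to\mathbb Q$ that is not L-extendable, but that agrees on every set of $r$ points with some L-extendable function.*

*Proof.* Let $n=3$, $k=r+1$, and $P=\{\lambda\in[0,1]^k\mid\sum_j\lambda_j\le k-1\}$. Then $f_{\mathbf 1}$ is not L-extendable. Any $r$ points miss some pair $\{u_j,u_j'\}$. On these points $f_{\mathbf 1}$ agrees with the L-extendable function $f_{\mathbf 1-e_j}$. For $n>3$, add variables on which the functions do not depend. This does not affect L-extendability. ∎

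Thus no family of conditions, linear or not, characterizes L-extendability if each condition involves at most $r$ prescribed points. The coefficients in a linear description are equally unrestricted.

**Corollary 2** (Arbitrary coefficients). *For every nonzero $\omega\in\mathbb Z^k$ there are a box $R\subseteq\mathbb Z^3$ and distinct points $u_j,u_j'\in R$ with the following property. Every finite linear system describing the L-extendable functions $R\to\mathbb R$ contains an inequality $\sum_u\alpha(u)f(u)\le\alpha_0$ for which $(\alpha(u_j)-\alpha(u_j'))_j$ is a positive multiple of $\omega$.*

*Proof.* Choose a full-dimensional polytope $P$ having a facet with outer normal $\omega$. Substituting $f_\lambda$ into the system gives a finite description of $P$, which must contain an inequality for this facet. ∎

### 4.3. Undecidability and P-completeness

A *rule system* consists of a set of facts, some marked *initial* and some marked *forbidden*, and rules $X\wedge X'\to Y$. We abbreviate $X\wedge X\to Y$ to $X\to Y$. Its Horn system has a variable $t_X$ for each fact and the inequalities
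$$\begin{aligned}
t_X+\gamma_X&\le0&&\text{for each fact, where }\gamma_X=1\text{ if }X\text{ is initial and }\gamma_X=0\text{ otherwise},\\
t_Y-1&\le t_X+t_{X'}&&\text{for each rule},\\
t_X&\le t_X+t_X&&\text{for each forbidden fact}.
\end{aligned}$$

**Lemma 4.** *This Horn system is solvable if and only if no forbidden fact can be derived from the initial facts. In that case it has a solution with values in $\{0,-1\}$.*

*Proof.* By induction on derivations, every solution has $t_X\le-1$ for every derivable fact. It also has $t_X\ge0$ for every forbidden fact. Conversely, if no forbidden fact is derivable, put $t_X:=-1$ for derivable facts and $t_X:=0$ for the others. ∎

**Theorem 3** (Complexity of L-extendability).

*(a) No algorithm decides whether*
$$\|\cdot\|^2+q+\varepsilon\chi_u$$
*is L-extendable, given a periodic function $q:\mathbb Z^3\to\mathbb Q$, a point $u$, and a rational $\varepsilon>0$. Here $q$ is specified by a period and a table of values. This holds even under the promise that $\|\cdot\|^2+q$ is L-extendable.*

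*(b) Deciding whether a rational function on a three-dimensional box, given by its table, is L-extendable is P-complete under logarithmic-space reductions.*

*Proof.* We first prove (a). It is undecidable whether a two-counter machine started with empty counters halts [9]. Given such a machine with initial state $s_0$, use the facts $X(x)$ for $x\in\mathbb Z^2$, where $X$ is a state or one of the symbols $I,O_1,O_2,P_1,P_2$. For all $x$ and for $i=1,2$, include the rules
$$\begin{gathered}
I(x)\to s_0(x),\qquad I(x)\to O_i(x),\qquad O_i(x)\to O_i(x+e_{3-i}),\\
O_i(x)\to P_i(x+e_i),\qquad P_i(x)\to P_i(x+e_i).
\end{gathered}$$
If state $s$ increments counter $i$ and passes to $s'$, include $s(x)\to s'(x+e_i)$. If $s$ passes to $s'$ when counter $i$ is zero, and otherwise decrements it and passes to $s''$, include
$$s(x)\wedge O_i(x)\to s'(x),\qquad s(x)\wedge P_i(x)\to s''(x-e_i).$$
The only initial fact is $I(0)$. All facts of the halting state are forbidden.

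The fact $O_i(x)$ is derivable exactly when $x\ge0$ and $x_i=0$. The fact $P_i(x)$ is derivable exactly when $x\ge0$ and $x_i\ge1$. Hence $s(x)$ is derivable exactly when the machine reaches state $s$ with counters $x$. By Lemma 4, the associated periodic Horn system is solvable exactly when the machine does not halt.

Apply Lemma 3 with $\varepsilon:=\mu/22$, and let $\|\cdot\|^2+p_1$ be the function of the circuit. Let $\|\cdot\|^2+p_0$ be the function obtained when no fact is initial. Then $p_0$ is periodic in the two horizontal coordinates, and $p_1=p_0+\varepsilon\chi_u$ for one point $u=(v,0)$. Extend $p_0$ from the slab $|z|\le3$ with period $6$ in $z$, and call the result $q$.

If $\|\cdot\|^2+q+\varepsilon\chi_u$ is L-extendable, then Theorem 1(a) and Lemma 3(a) show that the machine does not halt.

For the converse, note that the system without initial facts has the zero solution. Theorem 1(b) therefore provides a function $h_0$ for $p_0$. If the machine does not halt, it also provides a function $h_1$ for $p_1$. Use $h_1$ on $|z|\le3$ and translates of $h_0$ on the slabs $|z-6l|\le3$ with $l\ne0$. Both $h_0$ and $h_1$ equal $3\mu$ for $\frac52\le|z|\le\frac72$, and each instance of (S), (T), or (E) has vertical extent at most $1$. The glued function thus satisfies all three conditions, and Lemma 1 gives a relaxation. Using $h_0$ on every slab proves the promise.

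We next prove (b). On a box, (1) is a linear program of polynomial size, so the problem is in P. Derivability in finite rule systems is the P-complete path systems problem [2], and P is closed under complementation. Lemmas 4 and 3 and Theorem 1 reduce nonderivability to L-extendability on a box of polynomial size. ∎

**Remark 1.** A relaxation is *exact* if it has the same minimum as $f$; this property motivates the class studied in [15]. The conditions of Lemma 1 are invariant under integer translations of $h$. If all our functions $p$ and $h$ are translated by $3e_3$, each constructed relaxation becomes constant on the cell of the origin. By Proposition 1, it then attains its minimum at the origin and is exact. Hence Corollary 1 and Theorem 3(a) also hold for the class of functions that have an exact relaxation.

### 4.4. Reduction to a Horn system

We now show that Horn systems are all that dimension three can express. Let
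$$\Lambda:=\mathbb Z^3\cup(\mathbb Z+\tfrac12)^3$$
be the set of vertices and centers of unit cubes.

**Theorem 4** (Vertices and centers). *A function $F:\Lambda\to\mathbb R$ extends to a $\frac12$UJ-convex function on $\mathbb H^3$ if and only if, for all $u\in\Lambda$, $y\in\{\pm\frac12\}^3$, and $i\in\{1,2,3\}$,*
$$F(u+y)+2F(u)\le F(u+y^1)+F(u+y^2)+F(u+y^3),\tag{6}$$
$$2F(u)\le F(u+y)+F(u-y),\tag{7}$$
$$F(u+y)+F(u)\le F(u+y^i)+F(u+y-y^i).\tag{8}$$

*Proof.* Inequalities (7) and (8) are instances of (1). Translation by $\frac12\mathbf 1$ exchanges the two roundings and so preserves $\frac12$UJ-convexity. An extension is therefore bisubmodular around every $u\in\Lambda$, and (6) follows from Lemma 2.

Conversely, assume (6)–(8), and put $g:=F$ on $\Lambda$. For $x\notin\Lambda$ there is a half-step $a$, unique up to sign, with $x\pm a\in\Lambda$. Let $b,c$ be half-steps in the other two coordinates, and define
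$$2g(x):=\min\big\{F(x+a)+F(x-a),\ F(x+b+c)+F(x-b-c),\ F(x+b-c)+F(x-b+c)\big\}.$$
The first term shows that $g-\Psi$ satisfies (T) and (E). Every instance of (S) can be written as
$$F(u)+g(u+a+b)\le g(u+a)+g(u+b),\tag{9}$$
where $u\in\Lambda$ and $a,b$ are half-steps in different coordinates.

Suppose that the minima defining $g(u+a)$ and $g(u+b)$ are both attained by the first term. Then (9) follows from $2g(u+a+b)\le F(u+2a)+F(u+2b)$.

Otherwise, by symmetry, there is a half-step $c$ in the third coordinate such that
$$2g(u+a)=F(u+a+b+c)+F(u+a-b-c).$$
Put $y:=a+b-c$. Since $2g(u+a+b)\le F(u+a+b+c)+F(u+y)$, it suffices to prove
$$2F(u)+F(u+y)\le F(u+y-2b)+2g(u+b).$$
The value $2g(u+b)$ is one of
$$F(u)+F(u+2b),\qquad F(u+y)+F(u-y+2b),\qquad F(u+y+2c)+F(u+y-2a).$$
In these three cases the required inequality is (8), (7), and (6), respectively. Lemma 1 completes the proof. ∎

Fix $F=f$ on $\mathbb Z^3$, and regard the values at the centers as unknowns. Then (6)–(8) consist of upper bounds on single unknowns, lower bounds on sums of two unknowns, and Horn inequalities. The bounds can also be written as Horn inequalities. Thus $f$ is L-extendable exactly when an explicit Horn system is solvable.

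**Corollary 3.** *Let $f:\mathbb Z^3\to\mathbb R$ be L-extendable. The restrictions of its relaxations to $(\mathbb Z+\frac12)^3$ are closed under pointwise maximum. If $f$ is integer-valued, it has a relaxation with values in $\frac14\mathbb Z$.*

*Proof.* The solutions of a Horn system are closed under maximum. If $f$ is integer-valued, the constants lie in $\mathbb H$, so rounding every unknown up to $\mathbb H$ preserves the inequalities. The extension constructed in Theorem 4 then has values in $\frac14\mathbb Z$. ∎

On the hypercube, L-extendable functions are defined by a polymorphism and are therefore closed under partial minimization [7]. The following example shows that this also fails on the lattice.

**Example 1.** On the half-integral points of $[-1,1]^3\times[0,1]$, define
$$g(x,0):=(x_1+x_2-1)^+,\qquad g(x,1):=(2x_3-1)^+,\qquad g(x,\tfrac12):=\sum_{i=1}^3(2x_i-1)^+-3 .$$
Each layer is $\frac12$UJ-convex by Proposition 1. A half-step from an integral $x_i$ changes $g(\cdot,\frac12)$ by $-1$ if $x_i=1$, and by $0$ otherwise. It changes $g(\cdot,0)$ and $g(\cdot,1)$ by at least these amounts. This gives (S) across layers, and (E) across layers follows from $g(\cdot,\frac12)\le0$. Hence the restriction $f$ of $g$ to integer points is L-extendable.

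The function $\min\{f(x,0),f(x,1)\}$ equals $\chi_{\mathbf 1}$ on $\{0,\pm1\}^3$. A relaxation of it would be at most $-\frac12$ at $\frac12\mathbf 1$ by (6), and at most $0$ at $-\frac12\mathbf 1$ by (7). This contradicts (7) at the origin.

## 5. Relaxations in Dimension Four

In dimension four, a gate can have two unknowns on the smaller side of its inequality. In this section $\mathbf 1\in\mathbb Z^3$.

**Lemma 5.** *There is a bisubmodular function $B$ on $\{0,\pm1\}^4$ with*
$$B(0)=c,\quad B(\mathbf 1,1)=t_0,\quad B(\mathbf 1^i,1)=t_i\ \ (i=1,2,3),\quad B(-\mathbf 1,1)=t_4,\quad B(-\mathbf 1,-1)=t_5$$
*if and only if*
$$\alpha:=t_0+t_5-2c\ge0,\qquad\beta:=t_1+t_2+t_3+t_5-t_0-t_4-2c\ge0.$$
*In that case $B$ can be chosen to depend linearly on the data.*

*Proof.* The condition $\alpha\ge0$ is a bisubmodular inequality. Lemma 2 applied to $B(\cdot,1)$ gives $t_0+2B(\mathbf 0,1)\le t_1+t_2+t_3$. We also have
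$$t_4+c\le B(-\mathbf 1,0)+B(\mathbf 0,1),\qquad 2B(-\mathbf 1,0)\le t_4+t_5 .$$
Together these give $\beta\ge0$.

For the converse, note that the seven points affinely span $\mathbb R^4$ and that affine functions have $\alpha=\beta=0$. By dimension count, all data with $\alpha=\beta=0$ come from a unique affine function. The function $(y_1+y_2)^+$ has $(\alpha,\beta)=(2,0)$, and $|y_1-y_2|$ has $(\alpha,\beta)=(0,4)$. Hence
$$B:=\ell+\tfrac\alpha2(y_1+y_2)^++\tfrac\beta4|y_1-y_2|$$
has the required values for a suitable affine $\ell$. ∎

**Theorem 5** (Universality of relaxations). *Let $P\subseteq\mathbb R^k$ be a nonempty rational polytope. There are a function $f:\mathbb Z^4\to\mathbb Q$, points $\xi_1,\dots,\xi_k\in(\mathbb Z+\frac12)^4$, and $\varepsilon>0$ such that*
$$\{(g(\xi_1),\dots,g(\xi_k))\mid g\text{ is a relaxation of }f\}$$
*is a translate of $2\varepsilon P$.*

*Proof.* After a translation, we may assume that $P$ lies in the nonnegative orthant. Introduce slack variables and partial sums. Then $P$ is the projection of the solution set of a finite system of equations $t+t'=t''$ in nonnegative variables, with two special variables $o=0$ and $e=1$. All variables are affine functions on $P$, and hence bounded.

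Let $G_\gamma(t_0,t_4;t_1,t_2,t_3)$ denote the pair of inequalities
$$\gamma\le t_0,\qquad t_0+t_4+\gamma\le t_1+t_2+t_3.$$
Together with $o\le0$, these constraints express the whole system.

- $G_0(t,o;t,o,o)$ says that $t\ge0$ and $o\ge0$.
- $G_1(e,o;e,e,o)$ and $G_{-1}(e,o;o,o,o)$ then say that $e=1$.
- $G_0(t,t';t'',o,o)$ and $G_0(t'',o;t,t',o)$ then say that $t+t'=t''$ for nonnegative variables.

We build a circuit with $d=3$. For each constraint $G_\gamma$, place a gate with constant $\varepsilon\gamma$ at an odd point, with the gates far apart. Give each gate the six ports of Lemma 5. The corresponding wires lie at even points, and the five in layer $+$ have pairwise distance $2$.

The even points of $\mathbb Z^3$ are connected by the steps $\pm e_i\pm e_j$, and paths in three-space can avoid one another. We can therefore join all occurrences of each variable by a single net in layer $+$, leading the paths outward from each gate and keeping different nets apart. Connect the net of $o$, and the wire of each gate in layer $-$, to grounds placed far from everything else. Then (C1) and (C2) hold.

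By Lemma 5, every solution of the circuit, divided by $2\varepsilon$, satisfies all constraints $G_\gamma$, because $t_5\le0$. Conversely, for sufficiently small $\varepsilon$, every solution of the system, multiplied by $2\varepsilon$, gives a small solution of the circuit.

Let $f$ be the function of the circuit. Choose a wire $(w_j,+)$ in the net of the $j$th coordinate of $P$, and put $\xi_j:=(w_j+\frac12\mathbf 1,\frac12)$. By Theorem 1, the set in the statement equals $(\Psi(\xi_j))_j+2\varepsilon P$. ∎

**Corollary 4.** *For every positive integer $m$ coprime to $6$, there is an integer-valued L-extendable function on $\mathbb Z^4$ each of whose relaxations has a value with denominator $m$.*

*Proof.* Apply the construction to $P=\{1/m\}$ with $\varepsilon$ a power of $\frac16$. Choose a power $N$ of $6$ such that $Nf$ and $N\varepsilon$ are integral. Since $\Psi$ is integer-valued, every relaxation of $Nf$ takes a value in $\mathbb Z+2N\varepsilon/m$ at $\xi_1$. ∎

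Thus both conclusions of Corollary 3 fail in dimension four.

## 6. Conclusion

We showed that the characterization problem for L-extendable functions changes in nature with the dimension. For real-valued functions in dimension two, the known local inequalities suffice. In dimension three, L-extendability is equivalent to the solvability of Horn systems. It then has no characterization by conditions of bounded size, is P-complete on boxes, and is undecidable on the whole lattice. In dimension four, relaxations realize arbitrary rational polytopes. Characterizations that quantify over an auxiliary object, as Theorem 4 does, remain possible, but none can yield a decision procedure on $\mathbb Z^3$.

We leave two questions open. The first is to describe the functions obtained from L-extendable functions by partial minimization, a class that is strictly larger by Example 1. The second is to find larger subclasses than that of [15] in which L-extendability can still be tested locally.

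## Appendix A. Local Conditions for Theorem 1

**Lemma A.1.** *The function $h$ defined on the pieces and by (2) satisfies (S), (T), and (E).*

*Proof.* We check (S) and (T) according to the height of the base point $\xi=(x,z)$, and then check (E). Put $k:=r(x)$. Condition (S) is symmetric in its two half-steps, so we may assume that $a$ is horizontal. In particular, $k\ge1$ in every instance of (S).

*Case $|z|\le\frac12$.* If $\xi\in U$, a piece containing $\xi$ contains all points of the inequality. Both conditions hold because $h$ is constant or bisubmodular on that piece.

Suppose that $\xi\notin U$, and put $m:=3^{k-1}\mu$. We write (S) as
$$h(\xi)+h(\xi+a+b)\le h(\xi+a)+h(\xi+b)$$
and note that $h(\xi+a+b)\le\mu\le m$.

- If $z=\pm\frac12$, the left side is at most $-3m+m$. Each term on the right is at least $-m$.
- If $z=0$, the left side is at most $-6m+m$; this includes grounds, since $-1\le-\nu$. A horizontal half-step leads to a value of at least $-2m$, and a vertical one to a value of at least $-3m$. The right side is therefore at least $-5m$.

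For (T), we have $h(\xi)\le-2\mu$. The other two points have no integral coordinate, so their values are at least $-\mu$.

*Case $z=\sigma$.* Suppose first that $x\in Q(w)$ for some $w\in W^\sigma$. Then $h$ is constant on $Q(w)$ at each of the heights $\sigma/2$, $\sigma$, and $3\sigma/2$. Both sides of (S) vanish.

Otherwise $h(x,\sigma)\le-2^k\nu$ and $h(x+a,\sigma)\ge-2^{k-1}\nu$. Hence
$$h(\xi+a)-h(\xi)\ge2^{k-1}\nu\ge\nu .$$
The increment $h(\xi+a+b)-h(\xi+b)$ is bounded as follows.

- If $b$ is horizontal, it is at most $0+2^{k-1}\nu$.
- If $b$ leads to height $\sigma/2$, it is at most $\mu+3^d\mu\le\nu$.
- If $b$ leads to height $3\sigma/2$, it is $0$.

This proves (S). In (T) we have $k=0$, and
$$2h(x,\sigma)\le0=-\mu+\mu\le h(x,\sigma/2)+h(x,3\sigma/2).$$

*Case $|z|\ge\frac32$.* All points involved have height at least $\frac32$ in absolute value, where $h$ depends only on $z$. Conditions (S) and (T) hold with equality.

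*Condition (E).* Call an integer point *low* if it is $(w,0)$ with $w\in Z$, or $(v,\sigma)$ with $v\in\partial W^\sigma$. At low points $h=-1$, and at all other points $|h|\le\frac14$. Thus (E) holds when neither endpoint is low.

Now let $\xi$ be low, let $\xi'$ be a neighbor, and let $\eta$ be their midpoint. It suffices to show that $2h(\eta)=h(\xi')$.

Suppose that $\xi=(w,0)$ with $w\in Z$.

- If $\xi'$ is a horizontal neighbor, then $\eta$ and $\xi'$ lie in a piece of the third kind. Both values are $0$.
- If $\xi'=(w,\sigma)$, then $h(\xi')=0$ and $h(\eta)=\tau(w,\sigma)=0$.

Suppose that $\xi=(v,\sigma)$ with $v\in\partial W^\sigma$. Then $v$ is odd, and it is not a gate by (C1).

- If $\xi'=(v,2\sigma)$, then $h(\eta)=\mu$ and $h(\xi')=2\mu$.
- If $\xi'=(v,0)$ and $v\in\partial Z$, both values are $0$.
- If $\xi'=(v,0)$ and $v\notin\partial Z$, neither point lies in $U$. Then $h(\eta)=-3^d\mu$ and $h(\xi')=-2\cdot3^d\mu$.
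- If $\xi'=(w,\sigma)$, then $w$ is even, and it is the only even point whose cell contains $(v+w)/2$. If $w\in W^\sigma$, both values are $0$. Otherwise $h(\eta)=-2^{d-1}\nu$ and $h(\xi')=-2^d\nu$.

This proves (E). ∎
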